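# Universal Networks with n Inputs and m Outputs Need Only O(n+m) Connections, but Not at Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of fixed size can represent every continuous map $[0,1]^n\to\mathbb R^m$ if its edges carry arbitrary continuous univariate functions. Kolmogorov's theorem does this with $(2n+1)(n+m)$ edges. Two questions remain: must the cost grow like the product of the two dimensions, and how much depth does it take to lower it? We show that the optimal number of edges is $\Theta(N)$, where $N=n+m$. One architecture with $O(N)$ edges and depth $O(\log\log N\cdot\log^*N)$ represents every continuous map exactly. Depth $O(\log(1/\varepsilon))$ already allows $O(N^{1+\varepsilon}/\varepsilon)$ edges. In the other direction, no bounded depth allows linear size, even for one output and constant accuracy. The same bounds hold for uniform approximation by feedforward networks with a fixed elementary activation.

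## 1 Introduction

Most components of a deep model map vectors to vectors, and their cost is usually measured in connections and layers. A basic problem of approximation theory is how small these two numbers can be when one architecture must serve every continuous target.

The classical answer is the superposition theorem of Kolmogorov [1], on which Kolmogorov–Arnold networks (KANs) are based [2]. It uses $2n+1$ hidden nodes, each joined to all $n$ inputs and all $m$ outputs. Hedberg [3] and Kahane [4] obtained the inner functions by Baire category, and Sternfeld [5] studied such representations through separation of measures.

The theorem also underlies networks that reach arbitrary accuracy with a fixed number of neurons [6]. For scalar targets and explicit continuous activations, Yarotsky [7] and Shen, Yang and Zhang [8] use $O(n^2)$ neurons and connections. Maiti, Michelle and Yang [9] ask whether this can be reduced. They obtain $O(n)$ distinct parameters, but still evaluate $2n+1$ subnetworks at each of the $n$ coordinates. Recent work treats Sobolev norms [10] and determines which edge functions make growing KANs universal [11].

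This leaves two gaps. First, to our knowledge, the published bounds for maps $[0,1]^n\to\mathbb R^n$ are quadratic. A better scalar bound would not by itself change this, since $m$ separate scalar networks have at least $nm$ edges. Second, we know of no superlinear lower bound for deep networks with arbitrary continuous edge functions. Parameter counting gives none, because a single edge already has infinitely many parameters.

This paper makes the following contributions.

- It determines the optimal size for vector-valued maps, namely $\Theta(n+m)$, for both exact representation and uniform approximation.
- It shows that the exponent of the size approaches 1 exponentially fast in the depth, and that nearly doubly logarithmic depth suffices for linear size.
- It proves that linear size is impossible at every fixed depth, whatever continuous activations are used.

## 2 Theoretical Analysis of Size and Depth in Kolmogorov–Arnold Networks

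### 2.1 Problem Setup

An *architecture* is a finite directed acyclic graph with $n$ input nodes, which have no incoming edges, and $m$ other nodes designated as outputs. Edges may skip layers. Each edge $e$ carries a continuous function $\varphi_e:\mathbb R\to\mathbb R$, and a non-input node $v$ takes the value

$$v(x)=\sum_{e=(u,v)}\varphi_e(u(x)).$$

The *size* is the number of edges. The *depth* is the number of edges on a longest path.

An architecture is *exact* if every continuous $f:[0,1]^n\to\mathbb R^m$ equals its output for some choice of edge functions. It is *universal* if every such $f$ is a uniform limit of its outputs. By rescaling, the unit cube may be replaced by any cube.

In a universal architecture every input and every output meets an edge, so the size is at least $\max(n,m)$. We ask whether this order is attained, and at what depth.

### 2.2 Key Definitions and Preliminaries

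A *view* of a cube $X$ is a continuous map from $X$ to a Euclidean space.

**Definition (Recovery).** Views $u_1,\dots,u_M$ *recover $X$ with defect $\eta$* if, for every finite Borel measure $\mu$ on $X$, there are Borel sets $G_1,\dots,G_M\subseteq X$ such that

- $u_q$ is injective on $G_q$ for each $q$;
- $\mu$-almost every point lies outside at most $\eta M$ of the sets $G_q$.

Recovery is preserved if a view is replaced by another view that determines it.

Put $\lambda_1(n)=\lceil\log_2n\rceil$, and let $\lambda_{j+1}(n)$ be the number of applications of $\lambda_j$ that bring $n$ down to at most 1. Thus $\lambda_2=\log^*$, and each $\lambda_j$ tends to infinity. We use five published results.

**(F1) Superposition [1].** Every continuous real function on a $k$-dimensional cube is computed by a fixed architecture of depth 2 and size $(2k+1)(k+1)$.

**(F2) Expanders [12].** For every $\rho>0$ there is a $d$ such that, for all large $n$, some simple $d$-regular graph on $n$ vertices has all eigenvalues but the top one in $[-\rho d,\rho d]$.

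**(F3) Komlós's theorem [13].** A bounded sequence in $L^1(\mu)$, with $\mu$ finite, has a subsequence all of whose subsequences have almost everywhere convergent Cesàro means.

**(F4) Surjectivity [14, Ch. 4].** A bounded operator $T$ between Banach spaces is onto if $\|T^*\nu\|\ge\delta\|\nu\|$ for some $\delta>0$ and all $\nu$.

**(F5) Superconcentrators [15, 16].** An $n$-superconcentrator is a directed acyclic graph with $n$ inputs and $n$ outputs in which, for every $t$, any $t$ inputs are joined to any $t$ outputs by $t$ vertex-disjoint paths. For fixed $L\ge2$, one of depth at most $2L+1$ has $\Omega(n\lambda_L(n))$ edges.

### 2.3 Main Result

**Theorem 1 (Linear Size).** There is an absolute constant $C$ with the following property. Let $n,m\ge1$ and $N=n+m\ge4$.

(a) Some exact architecture has size at most $CN$ and depth at most $C\log_2\log_2N\cdot\log^*N$.

(b) For each $\varepsilon\in(0,\frac12]$, some exact architecture has size at most $CN^{1+\varepsilon}/\varepsilon$ and depth at most $C\log_2(1/\varepsilon)$.

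**Theorem 2 (Bounded Depth).** For every $L\ge2$ there is $c_L>0$ with the following property. If an architecture of depth at most $L$ approximates every continuous $f:[0,1]^n\to[0,1]$ with uniform error below $\frac12$, then its size is at least $c_L\,n\lambda_L(n)$.

*Note:* The graphs in Theorem 1 do not depend on the target. In Theorem 2 all edge functions may depend on it.

### 2.4 Proof Sketch: Shrinking the Input and the Output

The construction has three parts. The first two recurse on a smaller problem through a sparse graph, as do linear-size superconcentrators [17] and Spielman's codes [18].

- **Input.** A generic layer $c$ on an expander has fewer than $n$ outputs, so it cannot be injective. Nevertheless, $c(x)$ together with a bounded number of coordinates of $x$ recovers the cube. We recover $c(x)$ recursively and obtain $O(n)$ scalar nodes that recover $x$.
- **Output.** Any output that reads only a few of these nodes may fail. We show that all failures can be pushed into the range of a fixed sparse matrix $P$. Thus $f=z+Pw$ exactly, where $z$ is cheap and $w$ has half as many coordinates as $f$. Once $w$ is short, the same argument gives a cheap short vector $s$ that determines $w$. Computing $w$ from $s$ is a problem with few inputs and few outputs.
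- **Depth.** Steps that together shrink the dimension by a factor $K$ have locality $K^{O(1)}$, so they collapse into a bounded number of layers. As the dimension drops, we can afford larger $K$. Similar schedules are used for sparse threshold circuits [19].

For Theorem 2, we join the network to its mirror image and show that the result is a superconcentrator. Complete proofs are in the appendices.

### 2.5 Discussion

Theorem 1(a) covers every linear map $\mathbb R^n\to\mathbb R^n$ on the cube, although such a map has $n^2$ coefficients. The information is stored in the edge functions, which are highly irregular. The constant $C$ is enormous, and we make no claim about numerical precision or training.

The optimal size and the impossibility of reaching it at bounded depth are both settled here. The precise trade-off is not. For $m=n$ and large fixed depth $L$, our bounds are $\Omega(n\lambda_L(n))$ and $O(n^{1+2^{-cL}})$, with an absolute $c>0$.

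## 3 Fixed Activations: Ordinary Networks of Linear Size

Let $\sigma$ be the activation of [8]. It equals $\operatorname{dist}(t,2\mathbb Z)$ for $t\ge0$ and $t/(1+|t|)$ for $t<0$. We allow skip connections.

**Corollary 3.** There are fixed feedforward $\sigma$-architectures that are dense in $C([0,1]^n,\mathbb R^m)$ and satisfy the bounds of Theorem 1, with size counting both neurons and connections. Conversely, Theorem 2 bounds the number of connections of feedforward networks with any continuous activations.

**Proof.** By [8, Theorem 6], $\sigma$-networks of width 36 and depth 5 are dense in the continuous functions on any compact interval.

Represent $f$ by Theorem 1, and choose $R$ so that all node values lie in $[-R,R]$. Replace each edge function by such a network with error at most $\delta$ on $[-R-1,R+1]$. By uniform continuity and induction in topological order, all node values converge uniformly to the original ones as $\delta\to0$. A summation node takes one neuron after rescaling, because $\sigma(t)=t$ on $[0,1]$. Size and depth therefore grow by constant factors.

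For the converse, take the preactivations of a feedforward network as node values, and absorb activations and biases into the edges. This gives a KAN on the same graph. ∎

Continuity is needed in the converse. With the floor function as one activation, bounded depth and size $O(n)$ suffice for scalar targets [7].

## 4 Conclusion

The number of connections needed for all continuous maps from $n$ to $m$ dimensions is proportional to $n+m$. This optimum requires unbounded depth, although very slowly growing depth is enough. The exact depth required remains open.

## References

[1] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

[2] Z. Liu et al. KAN: Kolmogorov–Arnold networks. arXiv:2404.19756.

[3] T. Hedberg. The Kolmogorov superposition theorem. In *Topics in Approximation Theory*, Springer, 1971.

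[4] J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.

[5] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50, 1985.

[6] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.

[7] D. Yarotsky. Elementary superexpressive activations. *ICML*, 2021.

[8] Z. Shen, H. Yang and S. Zhang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *JMLR* 23, 2022.

[9] A. Maiti, M. Michelle and H. Yang. Optimal neural network approximation for high-dimensional continuous functions. arXiv:2409.02363.

[10] B. Li, H. Yang and S. Zhang. Sobolev approximation by fixed-size neural networks with arbitrary accuracy. arXiv:2606.16975.

[11] V. Ismailov. Necessary and sufficient conditions for universality of Kolmogorov–Arnold networks. arXiv:2604.23765.

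[12] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. AMS* 195, 2008.

[13] J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[14] W. Rudin. *Functional Analysis*, 2nd ed. McGraw-Hill, 1991.

[15] D. Dolev, C. Dwork, N. Pippenger and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

[16] P. Pudlák. Communication in bounded depth circuits. *Combinatorica* 14, 1994.

[17] N. Pippenger. Superconcentrators. *SIAM J. Comput.* 6, 1977.

[18] D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42, 1996.

[19] L. Chen and R. Tell. Bootstrapping results for threshold circuits "just beyond" known lower bounds. *STOC*, 2019.

[20] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

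[21] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.

[22] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

[23] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38, 2010.

## Appendix A. Constructive Proof

This appendix proves Theorem 1. All implied constants are absolute. We write $x_S$ for the coordinates of $x$ in $S$.

### Preliminaries

The first two lemmas are proved in Appendix B.

**Lemma 4 (Compression).** Let $\beta=10^{-4}$. There are constants $d,n_*$ such that the following holds for every cube $X$ of dimension $n\ge n_*$. There is a continuous map $c:X\to\mathbb R^{n'}$, with $n'\le(1-\beta/2)n$, each coordinate of which depends on at most $2d$ inputs. There are also sets $S_1,\dots,S_n$ of size at most $d+1$ such that the views $(c,x_{S_p})$ recover $X$ with defect $1/10$.

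**Lemma 5 (Scalar Views).** Suppose $M$ views recover $X$ with defect $\eta$, and each consists of nodes from a common set of $M'$ nodes. For each view, add one node with an edge from each member of the view. For suitable edge functions, the new nodes recover $X$ with defect $\eta+2M'/M$.

**Lemma 6 (Sampling).** Let $M,k\ge1$, $0<\eta<1$ and $D=\lceil25(1+M/k)/\eta\rceil$. There are tuples $Q_1,\dots,Q_k\in[M]^D$ such that, for every $B\subseteq[M]$ with $|B|\le M/10$, at most $\eta k$ tuples have more than $D/4$ entries in $B$.

**Proof.** Choose all entries independently and uniformly. For fixed $B$, Hoeffding's inequality bounds the failure probability of a tuple by $e^{-D/25}$. A union bound over $B$ and over sets of more than $\eta k$ tuples gives $2^{M+k}e^{-D\eta k/25}<1$. ∎

**Lemma 7 (Composition).** Let $c:X\to Y$ be a continuous map of cubes. Suppose that at most $M$ views $w_i$ recover $Y$ and at most $M$ views $(c,u_j)$ recover $X$, both with defect $1/10$. Then some $M$ views recover $X$ with defect $1/20$, each consisting of at most 2000 maps $w_i\circ c$ and at most 2000 maps $u_j$.

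**Proof.** Apply Lemma 6 to each family with $k=M$ and $\eta=1/40$, so that $D\le2000$. Pair the $q$-th tuples of the two families.

Given $\mu$, take the recovery sets for $c_*\mu$ on $Y$ and for $\mu$ on $X$. Call a point good for a tuple if it lies in at least three quarters of the tuple's sets. Two good points share a set, so the tuple is injective on its good points.

Let $G_q$ consist of the $x$ such that $c(x)$ is good for the first tuple and $x$ is good for the second. On $G_q$, the selected $w_i\circ c$ determine $c(x)$, and the selected $u_j$ then determine $x$. Almost every point misses at most $2M/40$ of the sets $G_q$. ∎

For $r\ge2$, put

$$\ell(n,r)=\log_2\Big(2+\frac{\log n}{\log r}\Big).$$

**Lemma 8 (Schedule).** Fix a constant $\tau\ge1$, and consider a construction that starts in dimension $n$. Suppose that from dimension $k$, for any $K\ge80$, one step adds $O(kK^\tau)$ edges and $O(1)$ depth. Suppose also that the step either finishes or leaves a positive integer dimension at most $k/K$. Then for every $r\ge2$ the construction can be completed with size $O(rn)$ and depth $O(\ell(n,r))$.

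**Proof.** At dimension $k$, put $R=rn/k$ and choose $K=80R^{1/(2\tau)}$. The step costs $O(\sqrt{rnk})$ edges. The dimensions decrease geometrically, so the total is $O(rn)$. Each step but the last raises $R$ to at least $R^{1+1/(2\tau)}$. Since $r\le R\le rn$, there are $O(\ell(n,r))$ steps. ∎

### Recovering the Input

**Proposition 9.** For every $n$-dimensional cube $X$ and every $r\ge2$, some network of size $O(rn)$ and depth $O(\ell(n,r))$ has $80n$ nodes that recover $X$ with defect $1/10$.

**Base Case.** If $n<80n_*$, apply Lemma 5 to $80n$ copies of the identity view. The defect is $1/40$, and the size and depth are $O(1)$.

**Inductive Step.** Let $n\ge80n_*$ and $K\ge80$. Apply Lemma 4 repeatedly, enclosing each image in a cube. This gives maps $c_i:X_{i-1}\to X_i$ with $X_0=X$. Stop at the first $t$ for which $X_t$ has dimension $n'\le\max(n/K,n_*)$. Then $t=O(\log K)$ and $n'\le n/80$.

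We claim that $X_i$ is recovered with defect $1/10$ by at most $n$ views of the form

$$(c_t\circ\dots\circ c_{i+1},\,y_S),\qquad |S|+1\le(4000d)^{t-i},$$

where $y$ is the coordinate vector of $X_i$. For $i=t$, use the identity view and $S=\emptyset$.

To pass from $i$ to $i-1$, combine these views with those of Lemma 4 by Lemma 7. Then replace each coordinate of $X_i$ that appears in a set $S$ by the at most $2d$ coordinates on which it depends. A bound $s$ on $|S|$ becomes $2000(2ds+d+1)\le4000d(s+1)-1$. This proves the claim.

Put $c=c_t\circ\dots\circ c_1$. For an absolute constant $\kappa\ge1$, each coordinate of $c$ depends on at most $K^\kappa$ inputs, and the sets $S$ for $X_0$ have size at most $K^\kappa$. By (F1), $c$ is computed in depth 2 with $O(nK^{2\kappa})$ edges.

Attach the network for $X_t$ to the outputs of $c$. Apply Lemma 7, with $M=80n$, to its $80n'$ recovering nodes and the views $(c,x_S)$. The resulting views have defect $1/20$ and $O(K^\kappa)$ members each. They use at most $n+80n'\le2n$ nodes in total. Lemma 5 turns them into $80n$ nodes with defect $1/20+4n/(80n)=1/10$.

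This step adds $O(nK^{2\kappa})$ edges and depth 3. Either $n'\le n/K$ or the base case applies next, so Lemma 8 completes the proof. ∎

### Reading Out Many Functions

The next lemma is the null space property of expanders from [20]. We include a proof.

**Lemma 10.** There are constants $\eta_0\in(0,1)$ and $k_*\ge2$ with the following property. For every $k\ge k_*$, some $k\times\lfloor k/2\rfloor$ matrix $P$ has at most 80 nonzero entries per row, and $Z=\ker P^{\mathsf T}$ satisfies

$$\|a_T\|_1\le\tfrac1{10}\|a\|_1\qquad\text{for all }a\in Z\text{ and }|T|\le\eta_0k.\tag{1}$$

**Proof.** Let each row make 80 independent uniform choices of a column, and let $P$ record the multiplicities. The probability that some $s$ rows hit fewer than $78s$ columns is at most

$$(ek/s)^s\,2^{80s}\,(240s/k)^{2s}=(C_0s/k)^s$$

for an absolute $C_0$. Put $\eta_0=1/(16C_0)$, $k_*=\lceil1/\eta_0\rceil$ and $h=\lceil\eta_0k\rceil$. The sum of these bounds over $1\le s\le2h$ is at most $1/3$. Fix choices for which every $s\le2h$ rows hit at least $78s$ columns.

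Let $a\in Z$, and order the rows so that $|a_1|\ge|a_2|\ge\cdots$. It suffices to treat $T=[h]$. In each column hit by $T$, mark one choice made by the earliest row that hits it. Let $e_p$ count the unmarked choices of row $p$ in these columns. Since $P^{\mathsf T}a=0$,

$$\sum_{p\in T}(80-e_p)|a_p|\le\sum_pe_p|a_p|,\qquad\text{so}\qquad80\|a_T\|_1\le2\sum_pe_p|a_p|.$$

Expansion gives $\sum_{p\le i}e_p\le2i$ for $i\le h$. It also gives $\sum_{p\in T\cup B}e_p\le4h$ whenever $|B|\le h$. For $i>h$, split $\{h+1,\dots,i\}$ into at most $i/h$ such blocks $B$. Hence $\sum_{p\le i}e_p\le4i$ for all $i$. Summation by parts gives $\sum_pe_p|a_p|\le4\|a\|_1$, and (1) follows. ∎

We combine (1) with the duality used in [5]. Spreading errors over a redundant representation is also the idea behind Kashin representations [21].

**Lemma 11 (Readout).** Let real functions $\psi_1,\dots,\psi_M$ recover $X$ with defect $1/10$, and let a subspace $Z\subseteq\mathbb R^k$ satisfy (1). There is one layer with $O(M+k)$ edges from the $\psi_q$ to nodes $z_1,\dots,z_k$ with the following property. For every continuous $F:X\to\mathbb R^k$, some choice of its edge functions gives

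$$F(x)-z(x)\in Z^\perp\qquad\text{for all }x\in X.$$

**Proof.** Take the tuples of Lemma 6 with $\eta=\eta_0$, and put $z_i=\sum_{q\in Q_i}g_{iq}\circ\psi_q$. We index the functions by tuple entries and merge repeated edges afterwards. There are at most $kD=O(M+k)$ edges.

Let $\Pi$ be the orthogonal projection onto $Z$. We must show that

$$\mathcal T:\bigoplus_{i,\,q\in Q_i}C(\psi_q(X))\to C(X,Z),\qquad g\mapsto\Pi z,$$

is onto. Give the domain the maximum norm.

A functional on $C(X,Z)$ is a $Z$-valued measure $\nu=(\nu_1,\dots,\nu_k)$. Put $\mu=\sum_i|\nu_i|$. Then $\nu=a\mu$, where $a(x)\in Z$ and $\|a(x)\|_1=1$ almost everywhere. Take the sets $G_q$ for $\mu$. A continuous map that is injective on a Borel set preserves the total variation of measures carried by that set. Therefore

$$\|\mathcal T^*\nu\|=\sum_{i,\,q\in Q_i}\|(\psi_q)_*\nu_i\|\ge\sum_{i,\,q\in Q_i}\big(|\nu_i|(G_q)-|\nu_i|(X\setminus G_q)\big).$$

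Let $T(x)$ be the set of $i$ for which $x$ misses more than $D/4$ of the sets listed in $Q_i$. By Lemma 6, $|T(x)|\le\eta_0k$ almost everywhere. By (1),

$$\|\mathcal T^*\nu\|\ge D\int\Big(\tfrac12\|a_{[k]\setminus T(x)}(x)\|_1-\|a_{T(x)}(x)\|_1\Big)\,d\mu\ge0.35\,D\,\mu(X).$$

As $\mu(X)$ is equivalent to the dual norm of $\nu$, (F4) shows that $\mathcal T$ is onto. Finally, extend each $g_{iq}$ continuously to $\mathbb R$. ∎

For $k=1$ and $Z=\mathbb R$, condition (1) holds because $T$ must be empty. So any single continuous function can be read out exactly with $O(M)$ edges.

### Global Construction

It suffices to treat $N$ inputs and $N$ outputs, since surplus inputs can be set to zero and surplus outputs ignored.

**One round.** Let $f:X\to\mathbb R^n$ be continuous on an $n$-dimensional cube, and let $r\ge2$ be an integer. We show that $O(rn)$ edges and $O(\ell(n,r))$ additional depth either compute $f$ or reduce the problem to dimension at most $n/2^r$.

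*Step 1: split the output.* Build the $80n$ nodes of Proposition 9. Put $k_i=\lfloor n/2^i\rfloor$. Let $t$ be the first index for which $k_t<k_*$ or $t=r+1$.

Set $w_0=f$. For $i=0,\dots,t-1$, take the matrix $P_i$ of Lemma 10 in dimension $k_i$, and apply Lemma 11 to $w_i$. Since $(\ker P_i^{\mathsf T})^\perp$ is the range of $P_i$,

$$w_i=z_i+P_iw_{i+1},\qquad w_{i+1}:=P_i^{+}(w_i-z_i).\tag{2}$$

Here $P_i^+$ is the pseudoinverse, so $w_{i+1}:X\to\mathbb R^{k_{i+1}}$ is continuous. Each vector $z_i$ costs $O(n)$ edges, and all are computed in parallel.

*Step 2: compute $w_t$.* If $k_t<k_*$, read out each coordinate of $w_t$ directly. This costs $O(n)$ edges.

Otherwise $t=r+1$. Put $n'=2k_t\le n/2^r$, and take the subspace $Z\subseteq\mathbb R^{n'}$ of Lemma 10. Since $\dim Z\ge k_t$, there is a $k_t\times n'$ matrix $\Lambda$ with orthonormal rows in $Z$. Apply Lemma 11 to $F=\Lambda^{\mathsf T}w_t$. With $O(n)$ edges we obtain a vector $s$ of $n'$ nodes such that

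$$\Lambda s=\Lambda F=w_t.$$

Attach an exact architecture of dimension $n'$ to $s$, and let it compute the linear map $\Lambda$ on a cube containing $s(X)$.

*Step 3: reassemble $f$.* For $K\ge80$, unroll (2) from index $i$ for $h=\min(\lceil\log_2K\rceil,\,t-i)$ steps. Each coordinate of $w_i$ becomes a linear combination of at most $2\cdot80^h=O(K^7)$ coordinates of $z_i,\dots,z_{i+h-1},w_{i+h}$. This is one layer with $O(k_iK^7)$ edges. Either $i+h=t$ or $k_{i+h}\le k_i/K$. By Lemma 8, $w_0$ is computed from $w_t$ and the $z_i$ with size $O(rn)$ and depth $O(\ell(n,r))$.

None of the graphs in this round depends on $f$.

**Proof of Theorem 1(b).** Take $r=\lceil N^\varepsilon+\log_2N\rceil$. Then $\lfloor N/2^{r+1}\rfloor=0$, so one round finishes. Its size is $O(N^{1+\varepsilon}/\varepsilon)$, and $\ell(N,r)\le\log_2(2+1/\varepsilon)\le2\log_2(1/\varepsilon)$. ∎

**Proof of Theorem 1(a).** Use rounds with $r_1=4$ and $r_{j+1}=2^{r_j-1}$. Their dimensions satisfy $n_1=N$ and $n_{j+1}\le n_j/2^{r_j}$. Hence $r_{j+1}n_{j+1}\le n_j/2$, and the total size is $O(\sum_jr_jn_j)=O(N)$. The $r_j$ grow as a tower, so there are $O(\log^*N)$ rounds. Each adds depth $O(\log\log N)$. ∎

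## Appendix B. Density of Separating Edge Functions

Consider one layer $c_v(x)=\sum_{e=(p,v)}\varphi_e(x_p)$ on a cube $I^n$. For points $x,x'$, write $\Delta=\{p:x_p\ne x'_p\}$. The following lemma adapts the category argument of [3, 4].

**Lemma 12.** For a dense set of tuples $(\varphi_e)$ in $\prod_eC(I)$, there are open sets $O_{e,j}$, indexed by edges $e$ and *levels* $j\ge1$, with the following properties. Call $e=(p,v)$ *active* at $(x,j)$ if $x_p\in O_{e,j}$.

- **(A1)** At each $(x,j)$, every coordinate has at most one active edge.
- **(A2)** Fix $x,x'$. For all sufficiently large $j$, if $c_v(x)=c_v(x')$ and $v$ has a neighbor in $\Delta$, then some edge from $\Delta$ to $v$ is active at $(x,j)$ or at $(x',j)$.

**Proof.** Let $\mathcal U_j$ be the set of tuples for which there are pairwise disjoint open sets $O_e$ such that

$$\sum_{e\in T}\varphi_e(t_e)\ne\sum_{e\in T}\varphi_e(t'_e)\tag{3}$$

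whenever $T$ is a nonempty set of edges, $t_e,t'_e\in I\setminus O_e$, and $\max_{e\in T}|t_e-t'_e|\ge1/j$.

*Openness.* For fixed sets $O_e$, the admissible arguments in (3) form a compact set. The two sides therefore differ by at least a positive constant, and (3) survives small perturbations.

*Density.* Given a tuple and $\delta>0$, choose $h<1/j$ so that each $\varphi_e$ oscillates by less than $\delta$ on intervals of length $h$. Choose pairwise disjoint finite subsets of the interior of $I$, one per edge, each cutting $I$ into pieces shorter than $h/2$. Let the $O_e$ consist of small disjoint open intervals around these points.

On each component of $I\setminus O_e$, replace $\varphi_e$ by a constant within $\delta$ of its midpoint value. Choose all these constants linearly independent over $\mathbb Q$, and interpolate linearly on $O_e$. The change is at most $2\delta$. Equal sums now force $t_e$ and $t'_e$ into the same component for each $e\in T$, so (3) holds.

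By Baire's theorem, $\bigcap_j\mathcal U_j$ is dense. For a tuple in it, let $O_{e,j}$ be the sets that witness membership in $\mathcal U_j$. Disjointness gives (A1). For (A2), take $1/j\le\min_{p\in\Delta}|x_p-x'_p|$ and apply (3) to the edges from $\Delta$ to $v$. ∎

**Frequencies.** Fix a finite Borel measure $\mu$. There are finitely many possible sets of active edges. Apply (F3) to their indicator functions in turn, and keep only the resulting subsequence of levels. For $x$ in a Borel set of full measure, every condition on the set of active edges then has a limiting *frequency* over the levels. This frequency is a Borel function of $x$. Below we consider only such points.

**Proof of Lemma 5.** Apply Lemma 12 on a cube containing the values of the $M'$ nodes. Take frequencies for the image of $\mu$ in that cube.

Call a new node *clean* at $x$ if it has an active incoming edge with frequency below $1/2$. By (A1), at most $M'$ edges are active at each level. So at most $2M'$ new nodes are not clean at $x$.

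Suppose a node is clean at both $x$ and $x'$. At infinitely many levels, it has no active incoming edge at either point. If its values at $x$ and $x'$ agree, (A2) shows that the original view agrees as well. It remains to intersect each original set $G_q$ with the set where node $q$ is clean. ∎

**Proof of Lemma 4.**

**1. Construction of the layer.** Take the graph of (F2) with $\rho=10^{-5}$, for $n\ge n_*\ge10^4$. Write $\Gamma$ for neighborhoods. For $A\subseteq[n]$, put $\alpha=|A|/n$ and $a_v=|\Gamma(v)\cap A|/d$. The eigenvalue bound gives

$$\sum_va_v=|A|,\qquad\sum_v(a_v-\alpha)^2\le\rho^2|A|.$$

By Cauchy–Schwarz, $|\Gamma(A)|\ge|A|/(\alpha+\rho^2)$. We obtain three consequences.

- **(E1)** If $0<\alpha\le1/5$, then $|\Gamma(A)|>4|A|$.
- **(E2)** If $\alpha>1/5$, at most $5\rho^2n$ vertices have $a_v=0$.
- **(E3)** If $\alpha\le1/6$, at most $36\rho^2|A|$ vertices have $a_v\ge1/3$.

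Choose $b=\lfloor\beta n\rfloor$ disjoint pairs of vertices. For each pair $\{v,v'\}$, create one node that reads $\Gamma(v)\cup\Gamma(v')$. For each unpaired $v$, create a *plain* node that reads $\Gamma(v)$. Choose the edge functions by Lemma 12.

This defines $c$, with $n-b\le(1-\beta/2)n$ coordinates. Put $S_p=\{p\}\cup\Gamma(p)$. Now fix $\mu$ and take frequencies.

**2. Distinct points of a fiber of $c$ agree on $\Gamma(v)$ for at most $5\rho^2n$ vertices $v$.** Suppose that $0<|\Delta|\le n/5$. By (E1), more than $2|\Delta|$ nodes have a neighbor in $\Delta$. At a large level, (A2) requires an active edge from $\Delta$ to each of them. By (A1), the two points supply at most $2|\Delta|$ such edges, a contradiction. Hence $|\Delta|>n/5$, and (E2) gives the claim.

**3. A fiber contains fewer than $2/\beta$ quiet points.** Call a plain node *idle* at $(x,j)$ if it has no active edge. Call $x$ *quiet* if the number of idle nodes has limiting average at least $\beta n$ over the levels.

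Suppose a fiber contains $J=2/\beta$ distinct quiet points. If a node $v$ is idle for two of them at a large level, they agree on $\Gamma(v)$ by (A2). By Step 2 and inclusion–exclusion, the sizes of their idle sets sum to at most

$$n+\binom J2\,5\rho^2n\le1.1n$$

at every large level. But the limiting average of this sum is at least $J\beta n=2n$, a contradiction.

**4. Every point that is not quiet has a large core.** Fix such an $x$. Call $p$ the *key* of a plain node $v$ at level $j$ if $(p,v)$ is the only active edge into $v$.

Let $s_j$ count the idle nodes and $k_j$ the keys. Every other plain node has at least two active edges. By (A1), $k_j+2(n-2b-s_j-k_j)\le n$, that is,

$$n-k_j\le4b+2s_j.$$

So the number of coordinates that are not keys has limiting average at most $6\beta n$.

For $B\subseteq[n]$, call $p$ *$B$-blocked* at a level if it is not a key, or if it is the key of a node with more than $d/3$ neighbors in $B$. Start with $B=\emptyset$. While some $p\notin B$ is $B$-blocked with frequency above $1/4$, add the least such $p$ to $B$.

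Blocking is monotone in $B$, so every member of $B$ remains blocked with frequency above $1/4$. Each node has at most one key per level. While $|B|\le n/6$, (E3) therefore gives

$$|B|/4\le6\beta n+36\rho^2|B|,$$

and hence $|B|\le30\beta n$. The set grows one element at a time and $30\beta n+1\le n/6$, so this bound also holds at the end.

Define $\operatorname{core}(x)$ as the complement of the final $B$. It is a Borel function of $x$. For each $p\in\operatorname{core}(x)$, the following holds with frequency at least $3/4$:

$$p\text{ is the key of a node with at least }2d/3\text{ neighbors in }\operatorname{core}(x).\tag{4}$$

**5. One common core coordinate identifies a point in its fiber.** Let $x,x'$ lie in one fiber, with neither quiet. Suppose that

$$A=\{p\in\operatorname{core}(x)\cap\operatorname{core}(x'):x_p=x'_p\}$$

is nonempty. Each $p\in A$ satisfies (4) at both points on a set of levels of lower density at least $1/2$. So there are arbitrarily large levels at which at least $|A|/3$ members of $A$ do so. Fix one at which (A2) applies.

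For such a member $p$, the active edge is the same at both points, because $x_p=x'_p$. It leads to a plain node $v$ with no other active edge at either point. By (A2), $x$ and $x'$ agree on $\Gamma(v)$. By (4), at least $d/3$ of these neighbors lie in both cores, and hence in $A$.

Distinct keys have distinct nodes. We thus have at least $|A|/3$ vertices $v$ with $a_v\ge1/3$. By (E3), $|A|>n/6$. The two points then agree on $\Gamma(v)$ for more than $n/18$ vertices $v$, and Step 2 forces $x=x'$.

**6. The recovery sets.** After discarding a null set, we may assume that the set $Q$ of quiet points is $\sigma$-compact. Let $E_p$ be the set of $x$ that have the same view $(c,x_{S_p})$ as some $x'\in Q\setminus\{x\}$. It is the projection of a $\sigma$-compact set, so it is Borel. Put

$$G_p=\big(Q\cup\{x\text{ not quiet}:p\in\operatorname{core}(x)\}\big)\setminus E_p.$$

Suppose two distinct points of $G_p$ have the same view. Neither is quiet, by the definition of $E_p$, and this contradicts Step 5. So the view is injective on $G_p$.

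By Steps 2 and 3, a point lies in at most $(2/\beta)\,5\rho^2n$ of the sets $E_p$. With Step 4, almost every point misses at most $30\beta n+10\rho^2n/\beta<n/10$ of the sets $G_p$. ∎

## Appendix C. Lower Bound for Bounded Depth

We prove Theorem 2 by communication with real-valued messages, a model going back to Abelson [22]. The cuts that arise are analogous to trek separation [23].

**1. The doubled graph.** Let $G$ be the architecture, and let $E$ be its size. No input can be isolated, so we may delete all isolated nodes. Add a copy of $G$ with all edges reversed, and join each node $v$ to its copy $v'$. The new graph has depth at most $2L+1$ and at most $4E$ edges.

Take the first $\lfloor n/2\rfloor$ inputs of $G$ as its inputs, and the copies of the next $\lfloor n/2\rfloor$ inputs as its outputs. By (F5), it suffices to show that this graph is a superconcentrator.

Suppose it is not. By Menger's theorem, there are disjoint sets $A,B$ of $t$ inputs of $G$ each, and a vertex cut $U_A\cup U_B'$ between $A$ and $B'$ with $|U_A|+|U_B|<t$. Let $R_A$ be the set of nodes reachable from $A$ in $G-U_A$. Define $R_B$ likewise. A common node would give a path avoiding the cut, so $R_A\cap R_B=\emptyset$.

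**2. A protocol with fewer than $t$ messages.** Fix any edge functions, and set the inputs outside $A\cup B$ to zero. Alice holds $a=x_A$ and Bob holds $b=x_B$. They process the nodes in topological order. Alice learns every node outside $R_B$, and Bob learns every node outside $R_A$.

If $v\notin R_B\cup U_B$, then $v\notin B$ and $v$ has no predecessor in $R_B$. So Alice computes $v$ alone.

If $v\in U_B$, Bob sends one real number. When $v\in B$, it is the value of $v$. Otherwise it is the total contribution to $v$ from predecessors in $R_B$, whose values he knows because they lie outside $R_A$. Alice can then compute $v$.

The rules for Bob are symmetric. The transcript has $|U_A|+|U_B|<t$ entries and is continuous in $(a,b)$. Each message depends only on the sender's input and the earlier messages. At least one fixed player learns the output, say Alice.

**3. The contradiction.** Consider the transcripts on inputs $(a,a)$ with $a\in\partial[0,1]^t$. By the Borsuk–Ulam theorem, some antipodal points $a$ and $\bar a=\mathbf 1-a$ give the same transcript. By induction over the messages, $(a,\bar a)$ gives that transcript too. Alice therefore finds the same output on $(a,a)$ and on $(a,\bar a)$.

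The target $f(x)=\|x_A-x_B\|_\infty$ takes the values 0 and 1 at these two points. Every choice of edge functions thus has error at least $1/2$ on $f$, contrary to the hypothesis. ∎
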